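# A Constant Factor in Time Buys Optimal Influence in Continuous Time Diffusion Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Choosing $k$ sources so that a diffusion reaches as many nodes as possible by a time horizon $T$ is NP-hard to approximate beyond $1-1/e$. We show that in symmetric networks this entire loss is worth only a constant factor in time. There is an absolute constant $C$ such that, in time polynomial in the network size and $1/\varepsilon$, one can find $k$ sources whose influence at time $CT$ is at least the optimal influence at time $T$, less $\varepsilon$ nodes. The constant does not depend on the network, the budget or $\varepsilon$. The result holds for all transmission times with nondecreasing hazard rates, including exponential and Rayleigh times. It follows from a rounding of the coverage linear program that loses no infection probability at any node. As a consequence, we obtain a constant factor approximation of the minimum time needed to reach a given number of nodes, with no extra sources. If the rates in the two directions of an edge may differ by a factor $\beta$, the necessary and sufficient factor in time is $\Theta(\beta)$.

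## 1. Introduction

The spread of a piece of news, a product or a virus involves three quantities: how many sources start it, how many nodes it reaches, and how long it takes. Influence maximization fixes the number of sources and maximizes the reach (Kempe et al., 2003). Gomez-Rodriguez and Schölkopf (2012) posed the problem in continuous time, with a transmission rate on each edge and a time horizon $T$. They proved that greedy selection achieves a fraction $1-1/e$ of the optimal influence $\mathrm{OPT}_k(T)$.

This guarantee gives up more than a third of the audience, and it cannot be improved efficiently, even for symmetric rates (Theorem 9). A continuous time model, however, offers another way to pay for computational hardness, which is to wait. How much longer must efficiently chosen sources run before they match the best ones?

In this article, we show that a constant factor suffices. For symmetric networks with nondecreasing hazard rates, we efficiently find a set $A$ of at most $k$ sources whose influence satisfies
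$$\sigma(A;CT)\ \ge\ \mathrm{OPT}_k(T)-\varepsilon,\qquad C=3000 .$$
The additive $\varepsilon$ comes only from sampling and affects only the running time. We have not optimized $C$.

We start from a fractional placement of sources and round it. The difficulty lies with nodes that the fractional solution infects almost surely. Such a node may rely on many weak links at once, and then no rounding that preserves the marginals serves it well enough. We therefore move fractional sources onto a set of *anchors*. The anchors may infect one another with probability close to one, so they cannot be paid for with disjoint neighborhoods. Instead, we condition each anchor on the possibly rare event that it is isolated from the others, and show that the resulting shares still fit in the budget.

**Related work.** Most later work on the problem has made the ratio $1-1/e$ faster to achieve (Du et al., 2013; Borgs et al., 2014; Tang et al., 2015; Seddighin, 2026; Zhang, 2026). For undirected independent cascades, greedy selection beats this ratio by a small constant (Khanna and Lucier, 2014), but the problem remains APX-hard (Schoenebeck and Tao, 2020).

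The closest work is that of Goyal et al. (2010), who introduced the problem of minimizing the time needed to reach $m$ nodes with $k$ sources. They reach $m-\varepsilon$ nodes in the optimal time using $k(1+\ln(m/\varepsilon))$ sources. They also prove that in directed networks no amount of extra time can replace the extra sources.

With deterministic symmetric delays, the problem is $k$-center with outliers. That problem has approximation factors $3$ (Charikar et al., 2001) and $2$ (Chakrabarty et al., 2016), and a version with guarantees for every node (Harris et al., 2017). We borrow the ordered filtering of the last two papers. Ceccarello et al. (2017) cluster random graphs by the probability of connection to a single center, which does not capture several sources acting together.

Our main probabilistic tool is an inequality of van den Berg et al. (2006). Our Lemma 2(c) is a time limited analogue of Lemma 2 of Kozma and Nitzan (2024) and adapts their argument. The two passes that select the anchors resemble the construction of semi-kernels by Chvátal and Lovász (1974).

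Our contribution has two parts. First, we prove that the coverage linear program can be rounded with no loss at any node once time is stretched by a constant. To our knowledge, this gives the first constant factor approximation of the minimum time, for random transmission times, that keeps the budget and loses only $\varepsilon$ nodes. Second, we determine up to a constant how this factor grows with the asymmetry of the network.

## 2. Problem formulation

We first describe the transmission times, then the diffusion they generate, and finally the optimization problem.

**Pairwise transmission times.** A *symmetric network* is an undirected graph on a set $V$ of $n$ nodes, with an independent transmission time $X_e$ on each edge. We assume *nondecreasing hazard rates*:
$$P(X_e>t)=e^{-\Lambda_e(t)},$$
where $\Lambda_e:[0,\infty)\to[0,\infty]$ is convex and $\Lambda_e(0)=0$. The exponential model is $\Lambda_e(t)=\alpha_et$. Rayleigh times, Weibull and gamma times of shape at least one, and constant delays are also included. The algorithm only needs to sample the $X_e$.

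**Continuous time diffusion process.** Let $d$ be the shortest path distance with edge lengths $X_e$. If the sources $A$ are infected at time $0$, then node $v$ is infected at time $d(v,A)$, where $d(v,\emptyset)=\infty$. Using independent copies of $X_e$ for the two directions of an edge gives the same law, since only the direction leaving the earlier infected endpoint matters. We write
$$B_t(v)=\{u:d(u,v)\le t\},\qquad S_t(X,Y)=P(d(X,Y)>t),\qquad \tau_t=1-S_t .$$
The influence is $\sigma(A;T)=\sum_v\tau_T(v,A)$.

**Influence maximization with a longer horizon.** Let $\mathrm{OPT}_k(T)=\max_{|A|\le k}\sigma(A;T)$, with $k\ge 1$. We seek $k$ sources that attain this value by time $CT$. In Section 3 we rescale time so that $T=1$.

For $x\in[0,1]^V$, write $x(U)=\sum_{u\in U}x_u$, and let $x|_U$ be $x$ with the entries outside $U$ set to zero. The fractional coverage of $v$ is
$$p_v(x)=\mathbb E\min\{1,x(B_1(v))\}. \tag{1}$$
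It is concave, nondecreasing and subadditive in $x$, and it equals $\tau_1(v,A)$ when $x$ is the indicator of $A$. Hence the *coverage linear program*, which maximizes $\sum_vp_v(x)$ subject to $x(V)\le k$, has value at least $\mathrm{OPT}_k(1)$.

## 3. Proposed algorithm

We begin with three inequalities for infection probabilities. We then give a rounding that is lossless for every node whose fractional coverage is at most $15/16$. Next, we introduce anchors for the remaining nodes and show that the combination is lossless everywhere. Finally, we turn the rounding into an algorithm.

**Evaluating the influence.** We use the following result.

**Theorem 1** (van den Berg et al., 2006, Theorem 3.2)**.** *Open the arcs of a finite directed graph independently, with arbitrary probabilities. Let $\mathcal C$ be the set of arcs on open paths from a vertex $s$, and let $Z$ be a set of other vertices. Conditioned on there being no open path from $s$ to $Z$, any two increasing functions of $\mathcal C$ have nonnegative covariance.*

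**Lemma 2.** *In a symmetric network with nondecreasing hazard rates, the following hold for all nodes $v,o$, sets $X,Y$ and times $s,t$.*

*(a)* $S_{s+t}(v,X)\le\mathbb E\min_{u\in B_s(v)}S_t(u,X)$.

*(b)* $S_t(v,X)\,S_t(v,Y)\le S_t(v,X\cup Y)\,S_t(v,X\cap Y)$.

*(c) Let $R\subseteq V$ satisfy $S_2(r,R-r)>0$ for all $r\in R$, and put*
$$\pi(r,o)=P\big(d(r,o)\le1\ \big|\ d(r,R-r)>2\big).$$
*Then $\sum_{r\in R}\pi(r,o)\le\tau_1(o,R)$.*

*Proof.* Suppose first that the times are exponential. For each ordered pair $(u,w)$, place arrows from $u$ to $w$ at the times of an independent Poisson process of rate $\alpha_{uw}$. Let $\xi^Y_t$ be the set reached from $Y$ by time $t$ along arrows in increasing time order. This Markov chain has the law of the infected set of the diffusion started at $Y$. Part (a) follows from the Markov property at time $s$ and monotonicity in the initial set.

Cut time into short intervals. Join each node to its own copy in the next time layer, and join $u$ to the next copy of $w$ if the interval contains an arrow from $u$ to $w$. Attach an extra source vertex to the initial copies of $Y$. Applying Theorem 1 and letting the interval length tend to zero gives:

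$(*)$ For $Y\cap Z=\emptyset$ and $s\le t$, conditioned on $\xi^Y_t\cap Z=\emptyset$, two increasing (or two decreasing) functions of $(\xi^y_s)_{y\in Y}$ have nonnegative covariance.

Part (b) is trivial if $v\in X\cup Y$. Otherwise, apply $(*)$ to the events that $\xi_t^v$ avoids $X$ and that it avoids $Y$, conditioned on its avoiding $X\cap Y$.

For (c), let $\mathcal M_Y$ be the event that the sets $\xi^y_1$, $y\in Y$, are pairwise disjoint. Fix $r\in R$, put $Y=R-r$, and define
$$g(K)=P(\mathcal M_Y\mid\xi^Y_1\cap K=\emptyset),$$
with $g(K)=1$ if $K$ meets $Y$. The event $\mathcal M_Y$ is decreasing, and so is the event of avoiding a superset of $K$. Hence $(*)$ shows that $g$ is increasing.

The event $\{\xi^r_1=K\}$ depends only on arrows with tail in $K$. The event $\mathcal M_Y\cap\{\xi^Y_1\cap K=\emptyset\}$ depends only on the other arrows. Thus
$$P(\xi^r_1=K,\ \mathcal M_R)=P(\xi^r_1=K)\,S_1(Y,K)\,g(K).$$
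By the Markov property,
$$P(\xi^r_1=K,\ \xi^r_2\cap Y=\emptyset)=P(\xi^r_1=K)\,S_1(K,Y).$$
Symmetry gives $S_1(K,Y)=S_1(Y,K)$. So the law of $\xi^r_1$ given $\mathcal M_R$ is its law given $\xi^r_2\cap Y=\emptyset$, reweighted by the increasing function $g$. By $(*)$,
$$\pi(r,o)\le P(o\in\xi^r_1\mid\mathcal M_R).$$
On $\mathcal M_R$ the events $\{o\in\xi_1^r\}$ are disjoint, so these bounds sum to $P(o\in\xi^R_1\mid\mathcal M_R)$. This is at most $\tau_1(o,R)$, by $(*)$ with $Z=\emptyset$.

Now consider general hazard rates. Except at possibly one point, $\Lambda_e$ is a pointwise limit of finite sums $\sum_ia_i(t-s_i)_+$ with $a_i>0$ and $s_i\ge0$. Such a sum is the cumulative hazard of $\min_i(s_i+\mathrm{Exp}(a_i))$. A delay $s_i>0$ is in turn the limit of the time to cross $M$ consecutive edges of rate $M/s_i$. Replacing each edge by parallel paths therefore gives symmetric exponential networks whose distances on $V$ converge in law to $d$.

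Restricting the minimum in (a) to nodes of $V$ only increases it, and (c) holds with $t,2t$ in place of $1,2$ by scaling. All three inequalities pass to the limit when the times involved are not atoms of any $d(u,v)$. They extend to all times by right continuity. ∎

We will use two consequences of (a). Since $v\in B_s(v)$, and the minimum vanishes when the ball meets $X$,
$$S_{s+t}(v,X)\le S_s(v,X)\,S_t(v,X). \tag{2}$$
Next, fix an order on a set $Y$, and let $\kappa_u$ be the probability that $u$ is the first node of $Y$ that belongs to $B_s(v)$. Then $\sum_u\kappa_u=\tau_s(v,Y)$, and for every $X$,
$$S_{s+t}(v,X)\le S_s(v,Y)+\sum_{u\in Y}\kappa_uS_t(u,X). \tag{3}$$

**Rounding up to a small failure probability.** Put $\delta=1/16$ and $C_1=2500$. A *draw* with vector $z\ge0$, where $z(V)\le1$, selects node $u$ with probability $z_u$ and selects nothing with probability $1-z(V)$.

**Lemma 3.** *Every $x\in[0,1]^V$ is a sum of the vectors of at most $2n$ independent draws whose selected set $A'$ satisfies, for all $v$,*
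$$\mathbb E\,S_{C_1}(v,A')\le\max\{\delta,\,1-p_v(x)\}.$$

*Proof.* Form an auxiliary graph that joins $u$ and $v$ whenever $\tau_1(u,v)>1/32$, and never when $\tau_1(u,v)<1/36$. Hops refer to this graph. Let $N(v)$ consist of $v$ and its neighbors, and put $\mu_v=x(N(v))$. If $u$ is within nine hops of $v$, then (2) and a union bound give
$$S_{2430}(v,u)\le9(35/36)^{270}\le1/200. \tag{4}$$

Scan the nodes in nonincreasing order of $\mu_v$. Make a node a *center* if it is more than six hops from all earlier centers. Every $v$ is then within six hops of a center $c$ with $\mu_c\ge\mu_v$. The sets $P_c$ of nodes within three hops of a center $c$ are disjoint.

For each center, make one draw with vector $x|_{P_c}/\max\{1,x(P_c)\}$. Put the remaining mass of each node in a draw of its own. The probability $\psi(U)$ that $A'$ misses $U$ is the product of $1-z(U)$ over the draws. Hence
$$\psi(U)\le e^{-x(U)},\qquad \psi(U\cup U')\le\psi(U)\psi(U')\ \text{ for disjoint }U,U'.$$

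Fix $v$. Independently, let $B^\sharp$ be a copy of $B_{2430}(v)$, let $B$ be a copy of $B_1(v)$, and let $U_j$ be the union of $j$ more copies of $B_1(v)$. By (2), for any $K\subseteq V$,
$$\mathbb E\,S_{C_1}(v,A')\le\Phi\,G_{60},\qquad \Phi=\mathbb E\,\psi\big((B^\sharp\cup B)\cap K\big),\qquad G_j=\mathbb E\,e^{-x(U_j\setminus K)}.$$

*The near part.* We find $K\supseteq N(v)$ with $\Phi\le\max\{\delta,1-p_v(x|_K)\}$. There are three cases.

1. Some center $c$ within six hops has $x(P_c)\ge1$. Its draw always selects a node within nine hops of $v$. Take $K=V$, so that $\Phi\le1/200$ by (4).

2. Case 1 fails and $v$ is within two hops of a center $c$. Take $K=P_c$. Then $\Phi\le1-\mathbb E\,x(B\cap K)=1-p_v(x|_K)$.

3. Otherwise, take a center $c$ within six hops with $\mu_c\ge\mu_v$. The sets $N(c)$ and $N(v)$ are disjoint, and we let $K$ be their union. Put
$$a=1-\tfrac{199}{200}\mu_c,\qquad m=p_v(x|_{N(v)})\le\mu_c .$$
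Use $B^\sharp$ on $N(c)$ and $B$ on $N(v)$. By (4) and the inequality $1-e^{-s}\ge0.6\min\{1,s\}$, we get $\Phi\le a(1-0.6m)$. If $a\le\delta$ we are done. If not, then since $\frac1{200}+\frac1{32}\le0.6\,\delta$,
$$\Phi\le a-0.6\,\delta m\le1-m-\mu_c/32\le1-p_v(x|_K).$$

*The far part.* Put $\lambda=p_v(x|_{V\setminus K})$, $\eta=1/32$ and $W_j=x(U_j\setminus K)$. A fresh ball contains any given node outside $K$ with probability at most $\eta$. Therefore
$$\mathbb E\big[\min\{1,W_{j+1}-W_j\}\mid U_j\big]\ge\lambda-\eta W_j .$$
Using $we^{-w}\le1-e^{-w}$, we obtain
$$G_{j+1}\le(1-0.6\lambda)G_j+0.6\,\eta\,(1-G_j),\qquad G_0=1 .$$
Solving this recursion and using $(1-a)^j\le1/(1+ja)$ gives
$$1-G_j\ge\frac{\lambda}{\lambda+\eta}\Big(1-\big(1-0.6(\lambda+\eta)\big)^j\Big)\ge\frac{\lambda}{\lambda+\eta+1/(0.6j)} .$$
Thus $G_{60}\le\delta/(\delta+\lambda)$.

Finally, let $L=\max\{\delta,1-p_v(x)\}$. Subadditivity gives $\Phi\le L+\lambda$. Hence $\Phi\,G_{60}\le(L+\lambda)\delta/(\delta+\lambda)\le L$. ∎

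**Choosing the anchors.** No rounding that preserves the marginals can remove the floor in Lemma 3. Consider a star with many edges of a small rate $\alpha$, and spread mass $2/\alpha$ thinly over its leaves. The fractional coverage of the hub is arbitrarily close to one. By Jensen's inequality, any such rounding leaves the hub uninfected at time $C$ with probability at least $e^{-2C}$. Some mass has to move.

Fix $x\in[0,1]^V$ and positive *targets* $\ell_v\ge1-p_v(x)$. Call $v$ *safe* if $\ell_v\le\delta$, and order the safe nodes by nondecreasing target. We make two passes.

- **Forward pass.** Start with $F=\emptyset$ and scan the safe nodes in order. Add $v$ to $F$ only if $S_2(v,F)\ge\ell_v^{1/20}$. Skip it only if $S_2(v,F)\le\ell_v^{1/30}$.
- **Backward pass.** Start with $R=\emptyset$ and scan $F$ in reverse order. Add $u$ to $R$ only if $S_2(u,R)\ge\ell_u^{1/5}$. Skip it only if $S_2(u,R)\le\ell_u^{1/8}$.

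In each pass at least one choice is always allowed, and the overlap leaves room for sampling error. The nodes of $R$ are the anchors. Write $F_{<r}$ for the nodes of $F$ before $r$, and $R_{>r}$ for the anchors after $r$. By Lemma 2(b), every anchor satisfies
$$q_r:=S_2(r,R-r)\ge S_2(r,F_{<r})\,S_2(r,R_{>r})\ge\ell_r^{1/4}. \tag{5}$$

We divide the mass between the anchors and a remainder:
$$y_r=\min\Big\{1,\sum_ox_o\pi(r,o)\Big\},\qquad x'_o=x_o\,S_1(o,R). \tag{6}$$
Lemma 2(c) shows that the budget is respected:
$$y(R)+x'(V)\le x(V). \tag{7}$$

Each anchor receives nearly a whole source. Indeed, restricting the expectation in $\ell_r\ge\mathbb E(1-x(B_1(r)))_+$ to the event $d(r,R-r)>2$ gives $\ell_r\ge q_r\big(1-\sum_ox_o\pi(r,o)\big)$. By (5) and $\ell_r\le1/16$,
$$1-y_r\le\ell_r/q_r\le\ell_r^{1/2}/2\le1/8. \tag{8}$$

Let $A_1$ contain each anchor $r$ independently with probability $y_r$. Independently, let $A_2$ be the set obtained by applying Lemma 3 to $x'$. Put $A=A_1\cup A_2$.

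**Rounding without loss.** The bound (8) misses the target by a factor $1/q_r$. The other anchors make up for this.

**Lemma 4.** *For $r\in R$, we have $\mathbb E\,S_8(r,A_1-r)\le q_r^2$. For $u\in F\setminus R$, we have $\mathbb E\,S_{40}(u,A_1)\le\ell_u/2$.*

*Proof.* Let $v$ be a node, $m$ a positive integer, and $Y=\{r_1,\dots,r_j\}\subseteq R$. Suppose that $S_2(v,r)^m\ge\ell_r^{1/2}$ for every $r\in Y$. We claim that
$$\mathbb E\,S_{4m}(v,A_1\cap Y)\le S_2(v,Y)^m. \tag{9}$$

Put $Y_i=\{r_1,\dots,r_i\}$ and $z_i=S_2(v,Y_i)/S_2(v,Y_{i-1})\le1$. Lemma 2(b), applied to $Y_{i-1}$ and $\{r_i\}$, gives $z_i\ge S_2(v,r_i)>0$. Applied to $Y_{i-1}$ and $X\cap Y_i$ for each $r_i\in X$, it gives
$$S_2(v,X)\le\prod_{r_i\in X}z_i\qquad\text{for all }X\subseteq Y.$$
By (2), the left side of (9) is therefore at most $\prod_i\big(y_{r_i}z_i^{2m}+1-y_{r_i}\big)$. By (8), $1-y_{r_i}\le z_i^m/2\le z_i^m/(1+z_i^m)$, so the $i$th factor is at most $z_i^m$. This proves (9).

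For the first statement, take $v=r$, $Y=R-r$ and $m=2$. The hypothesis holds because $S_2(r,r')\ge q_{r'}\ge\ell_{r'}^{1/4}$ for $r'\in Y$.

For the second, take $v=u$, $Y=R_{>u}$ and $m=10$. The hypothesis holds because $S_2(u,r)\ge S_2(r,F_{<r})\ge\ell_r^{1/20}$ for $r\in Y$. The backward pass skipped $u$, so the right side of (9) is at most $\ell_u^{10/8}\le\ell_u/2$. ∎

Every node of $F$ now meets its target. Another node $v$ that relies on $F$ can also fail because its link to $F$ is slow. The next lemma shows that an unreliable link always comes with enough slack to pay for this.

**Lemma 5.** *Let $u\in F$ and $v\in V$ satisfy $\ell_u\le\ell_v$, and put $s=S_2(v,u)$. Then*
$$J:=\mathbb E\big[S_{40}(u,A)\,S_{C_1}(v,A)\big]\le\ell_v\,(1-s^2/256).$$

*Proof.* If $u\notin R$, Lemma 4 gives $J\le\ell_v/2$. So let $u=r\in R$. The product vanishes when $r\in A_1$, and this event is independent of all other choices. Hence
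$$J\le(1-y_r)\,q_r^2\le\ell_rq_r,\qquad J\le(1-y_r)\,\mathbb E\,S_{C_1}\big(v,(A_1-r)\cup A_2\big). \tag{10}$$
The first bound suffices if $q_r\le1-s^2/256$, or if $\ell_v>1/8\ge2\ell_r$. Assume from now on that $q_r>1-s^2/256$ and $\ell_v\le1/8$. Partition $V$ into
$$O_1=\{o:S_1(o,r)\le s/4\},\qquad O_2=\{o\notin O_1:S_1(o,R-r)\le1/2\},$$
and the remainder $O_3$.

Suppose that $p_v(x|_{O_2})\ge s/16$. Then $\tau_1(v,O_2)\ge s/16$, and (3) gives $\tau_2(v,R-r)\ge s/32$. Each anchor belongs to $A_1$ with probability at least $7/8$, so $\mathbb E\,\tau_2(v,A_1-r)\ge s^2/128$.

Suppose instead that $p_v(x|_{O_3})\ge s/16$. For $o\in O_3$, Lemma 2(b) gives $S_1(o,R)\ge s/8$. Thus $p_v(x')\ge s^2/128$, and Lemma 3 gives $\mathbb E\,\tau_{C_1}(v,A_2)\ge s^2/128$.

In both cases, (8) and the second bound in (10) give
$$J\le\frac{\ell_v}{q_r}\,(1-s^2/128)\le\ell_v\,(1-s^2/256).$$

In the remaining case, subadditivity gives
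$$x(O_1)\ge p_v(x|_{O_1})\ge1-\ell_v-s/8\ge3/4 .$$
Let $o\in O_1$. The triangle inequality gives $s\le S_1(v,o)+S_1(o,r)$, so $\tau_1(v,o)\le1-3s/4$. On the other hand, $\pi(r,o)\ge1-S_1(o,r)/q_r\ge1-s/3$. Therefore
$$\sum_{o\in O_1}x_o\pi(r,o)\ \ge\ \sum_{o\in O_1}x_o\tau_1(v,o)+\frac{5s}{12}\,x(O_1)\ \ge\ 1-\ell_v-\frac s8+\frac{5s}{16}.$$
It follows that $J\le1-y_r\le\max\{0,\ell_v-3s/16\}\le\ell_v(1-s^2/256)$. ∎

**Theorem 6.** *Let $C=3000$. Consider any symmetric network with nondecreasing hazard rates, any integer $k$, and any $x\in[0,1]^V$ with $x(V)\le k$. There is a random set $\hat A$, always of size at most $k$, such that*
$$\mathbb E\,\tau_C(v,\hat A)\ge p_v(x)\qquad\text{for every node }v .$$

*Proof.* We first show that $\mathbb E\,S_C(v,A)\le\ell_v$ for every $v$. Let $F_v=\{u\in F:\ell_u\le\ell_v\}$ and $s=S_2(v,F_v)$.

*Case 1: $s^{90}\le\ell_v/256$.* This case includes every safe node. If $v\in F$, then $s=0$. If the forward pass skipped $v$, then $s^{90}\le\ell_v^3\le\ell_v/256$.

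By (2), $S_{184}(v,F_v)\le s^{92}\le\ell_vs^2/256$. Apply (2), and then (3) with $Y=F_v$ and times $184$ and $40$. For every value of $A$,
$$S_{224+C_1}(v,A)\le\frac{\ell_vs^2}{256}+\sum_{u\in F_v}\kappa_u\,S_{40}(u,A)\,S_{C_1}(v,A).$$
The weights $\kappa_u$ do not depend on $A$ and sum to at most one. Each $u\in F_v$ has $S_2(v,u)\ge s$. By Lemma 5, the expectation of the right side is at most $\ell_v$.

*Case 2: $s^{90}>\ell_v/256$.* Then $v$ is not safe, so $F_v=F\supseteq R$ and $s^{90}>2^{-12}$. Hence $h:=\tau_2(v,R)\le1-s<1/10$.

Let $w=\min_{o\in B_1(v)}S_1(o,R)$. By (6),
$$\min\{1,x'(B_1(v))\}\ge\min\{1,x(B_1(v))\}-(1-w).$$
Lemma 2(a) gives $\mathbb Ew\ge1-h$, so $p_v(x')\ge p_v(x)-h$. Since $\ell_v>\delta$, Lemma 3 yields
$$\mathbb E\,S_{C_1}(v,A_2)\le\ell_v+h .$$
The anchors repay the loss $h$. By (2), (8) and $h<1/10$,
$$\mathbb E\,\tau_{64}(v,A_1)\ge\frac78\big(1-(1-h)^{32}\big)\ge\frac{28h}{1+32h}\ge\frac h{\delta+h}.$$
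By (2) and the independence of $A_1$ and $A_2$,
$$\mathbb E\,S_{64+C_1}(v,A)\le(\ell_v+h)\frac{\delta}{\delta+h}\le\ell_v .$$

*Enforcing the budget.* The set $A$ comes from independent draws, one for each anchor and the others from Lemma 3. Realize a draw with vector $z\ne0$ as a location with law $z/z(V)$ and an independent coin of bias $z(V)$. By (7), the biases have a sum $b\le k$. Given the locations, $\tau_C(v,A)$ is a submodular function of the set of coins that show heads.

Now replace the independent coins by randomized pipage rounding (Calinescu et al., 2011; Chekuri et al., 2010). This polynomial time procedure preserves the marginals and produces $\lfloor b\rfloor$ or $\lceil b\rceil$ heads. It gives every submodular function an expectation at least as large as under independent coins. The resulting set $\hat A$ has at most $k$ nodes and meets all targets.

Finally, let $\ell_v$ decrease to $1-p_v(x)$. The distributions on sets of size at most $k$ form a compact set, and any limit point has the stated property. ∎

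**Maximizing the influence.** Theorem 6 places the value of the linear program between $\mathrm{OPT}_k(T)$ and $\mathrm{OPT}_k(CT)$. It remains to carry out the construction from samples.

**Theorem 7.** *There is a randomized algorithm with the following guarantee. Given a symmetric network with nondecreasing hazard rates, $k$, $T$ and $\varepsilon\in(0,1)$, it runs in time polynomial in $n$ and $1/\varepsilon$ and returns a set $A$ with $|A|\le k$. With probability at least $1-\varepsilon$,*
$$\sigma(A;CT)\ge\mathrm{OPT}_k(T)-\varepsilon,\qquad C=3000.$$

*Proof.* Take $T=1$ and $\zeta=\varepsilon/(100n)$. Sample all transmission times $O(n\zeta^{-2}\log(n/\zeta))$ times, and let $\hat p_v$ be the empirical version of (1). Both $p_v$ and $\hat p_v$ are $1$-Lipschitz in the $\ell_1$ norm. Apply Hoeffding's inequality on a grid of mesh $\zeta/(4n)$. With probability at least $1-\zeta$, we have $|\hat p_v(x)-p_v(x)|\le\zeta$ for all $v$ and $x$. Assume that this holds.

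Maximize $\sum_v\hat p_v(x)$ subject to $x(V)\le k$, which is a linear program of polynomial size. Its solution satisfies $\sum_vp_v(x)\ge\mathrm{OPT}_k(1)-2n\zeta$. Set $\ell_v=1-\hat p_v(x)+2\zeta$, so that
$$1-p_v(x)+\zeta\le\ell_v\le1-p_v(x)+3\zeta .$$

In each of the two passes, the thresholds differ by at least $\zeta/30$. The thresholds of the auxiliary graph differ by a constant. Polynomially many fresh samples therefore decide all these tests. Since $q_r\ge\zeta$, rejection sampling estimates $\pi(r,o)$ to any inverse polynomial accuracy.

Apart from (7), the analysis uses only lower bounds on $y$ and $x'$. We may thus replace them by upper estimates in $[0,1]$ whose total excess is at most $\zeta$. Pipage rounding then produces more than $k$ nodes with probability at most $\zeta$, and in that event we discard the excess. Allowing probability $\zeta$ for inaccurate estimates, one run satisfies
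$$\mathbb E\,\tau_C(v,\hat A)\ge p_v(x)-5\zeta\qquad\text{for every }v. \tag{11}$$

The expected influence of a run is at least $\mathrm{OPT}_k(1)-7n\zeta$. Influence never exceeds $n$, so a run attains $\mathrm{OPT}_k(1)-8n\zeta$ with probability at least $\zeta$. Make $O(\zeta^{-1}\log(1/\zeta))$ runs, estimate each influence within $n\zeta$, and return the best set. ∎

## 4. Consequences and limits

We first apply the algorithm to related objectives and to directed networks. We then show that the extra time and the assumptions on the network are needed.

### 4.1. Other objectives

Call a directed exponential network *$\beta$-reciprocal* if $\alpha_{uv}\le\beta\alpha_{vu}$ for all $u,v$. The case $\beta=1$ is the symmetric one. Parts (ii) and (iii) below concern the networks of Theorem 7.

**Corollary 8.** *Each of the following can be done in randomized polynomial time.*

*(i) Minimum time. In a symmetric exponential network with rational rates, let $T^*$ be the least time at which some $k$ sources have influence $m$. Given $k$, $m$ and $\varepsilon$, find $k$ sources with $\sigma(A;2CT^*)\ge m-\varepsilon$.*

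*(ii) Reaching everyone. Given $T$ such that some $k$ sources infect all nodes by time $T$ with probability at least $1-1/n$, find $k$ sources that do so by time $3CT$.*

*(iii) Fairness. Suppose some random set of $k$ sources infects each node by time $T$ with probability at least $p$. Sample a set of $k$ sources that infects each node by time $CT$ with probability at least $p-\varepsilon$.*

*(iv) Directed networks. In a $\beta$-reciprocal network, find $k$ sources with $\sigma(A;\beta CT)\ge\mathrm{OPT}_k(T)-\varepsilon$.*

*Proof.* (i) Run Theorem 7 with error $\varepsilon/4$ for $T=T_0,2T_0,4T_0,\dots$, repeating to make failures rare. Return the first set whose influence at time $CT$, estimated within $\varepsilon/8$, is at least $m-5\varepsilon/8$.

Choose $T_0$ so that all transmission times exceed $CT_0$, except with probability $\varepsilon/(4n)$. Stop once all are below $T$, except with the same probability. There are polynomially many steps. The search succeeds no later than the first $T\ge T^*$ or the last step, whichever comes first. So it ends with $T\le2T^*$ or with $T=T_0$. In the latter case, $\sigma(A;0)\ge m-\varepsilon$ already.

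(ii) Let $n\ge2$. By (2), $\mathrm{OPT}_k(3T)\ge n-n^{-2}$. Theorem 7 with horizon $3T$ and $\varepsilon=n^{-2}$ leaves at most $2n^{-2}\le1/n$ nodes uninfected in expectation. Apply Markov's inequality.

(iii) By concavity, the marginals $x$ of the given random set satisfy $p_v(x)\ge p$ for all $v$. Maximize $\min_v\hat p_v(x)$ instead of the sum, and use (11).

(iv) The symmetric rates $\alpha'_{uv}=\min\{\alpha_{uv},\alpha_{vu}\}$ satisfy $\alpha'\le\alpha\le\beta\alpha'$. Influence is monotone in the rates, and scaling all rates rescales time. Apply Theorem 7 to $\alpha'$ with horizon $\beta T$. ∎

### 4.2. Lower bounds

**Theorem 9.** *Fix $\beta\ge1$, $1\le C'<1+\beta$ and $\gamma>0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial time algorithm finds, in every $\beta$-reciprocal network, $k$ sources with*
$$\sigma(A;C'T)\ge(1-1/e+\gamma)\,\mathrm{OPT}_k(T).$$

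*Proof.* Given a set system on $N$ elements, it is NP-hard to distinguish whether some $k$ sets cover all elements or every $k$ sets cover at most $(1-1/e+\gamma/2)N$ of them (Feige, 1998). Choose $\rho>0$ with $C'(1+2\rho)<(1-\rho)(1+\beta)$, and put $T=1+2\rho$.

Create a node for each set and each element. Join each set to each of its elements by a path of $M$ edges, with rate $M$ towards the element and rate $M/\beta$ towards the set. Attach $W$ leaves to each element, with rate $M$ in both directions. Take $M$ equal to the size of the instance. Take $W$ polynomially large, so that the nodes other than leaves number $o(W)$.

With probability $1-o(1)$, every path takes time within a factor $1\pm\rho$ of $1$ forwards and of $\beta$ backwards, and every leaf edge takes time at most $\rho$. If $k$ sets cover all elements, then $\mathrm{OPT}_k(T)\ge(1-o(1))NW$.

Conversely, take any $k$ sources. Assign a source on a set node, or inside one of its paths, to that set. Assign a source on an element or a leaf to any set containing the element. Reaching an element outside the assigned sets requires a full backward crossing followed by a full forward crossing. On the event above, this takes longer than $C'T$. Thus $\sigma(A;C'T)$ is at most $W$ times the coverage of the assigned sets, plus $o(NW)$. The assumed algorithm would therefore distinguish the two cases. ∎

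The best factor in time for $\beta$-reciprocal networks thus lies between $1+\beta$ and $3000\beta$, and no constant works for all directed networks.

Some condition on the hazard rates is also needed. Suppose each edge transmits at once with some probability and otherwise never. Then the horizon is irrelevant, and the problem becomes influence maximization for undirected independent cascades, which is APX-hard (Schoenebeck and Tao, 2020).

## 5. Conclusions

We have shown that, in symmetric continuous time networks with nondecreasing hazard rates, the hardness of influence maximization amounts to a constant factor in time. With less than twice the horizon, the ratio $1-1/e$ cannot be beaten. With a constant multiple of the horizon, the same number of efficiently chosen sources matches the optimum. The underlying rounding matches the fractional coverage of every node, however close that coverage is to one.

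Our constant is far too large for practical use, and its best value, between $2$ and $3000$, remains open. The guarantee also concerns one horizon at a time. It would be interesting to know whether a single efficiently sampled set of sources can serve all horizons at once.
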